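# Unfolded Spectral Embedding of Many Sparse Graphs: Optimal Rates and Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the two-to-infinity norm bound and the central limit theorem of Jones and Rubin-Delanchy for the multilayer random dot product graph. For $k$ layers on $n$ nodes, each with expected degrees of order $\lambda$, the problem is governed by $s=k\lambda^2/(1+\lambda)$. We show that the minimax uniform error for the latent positions is of order $\min\{1,\sqrt{\log n/s}\}$. We also give an embedding whose errors are asymptotically Gaussian when $s\to\infty$ arbitrarily slowly, whereas for bounded $s$ no method is consistent over the model. For layers of bounded degree, the previous theory required $s\gg\log^2 n$. Finally, we identify a bias of order $1/\lambda$ in the original unfolded embedding and remove it by rescaling each coordinate. Layers may be undirected, directed or bipartite, and need not have full rank.

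## 1 Introduction

A network observed over many short time windows, or through many types of interaction, yields a long sequence of graphs on shared nodes. As the description becomes finer, the graphs become more numerous and more sparse, until no single one says much about any node. It is then natural to ask how little information each layer can carry before joint embedding fails.

For a single graph, the random dot product graph provides a well-understood setting for such questions. Spectral embedding estimates its latent positions uniformly and with Gaussian error [17]. Results of this kind now extend to logarithmic degrees [15, 20], and minimax lower bounds are known [22].

Models for multiple graphs include the common subspace model of Arroyo et al. [3] and the multilayer random dot product graph (MRDPG) of Jones and Rubin-Delanchy [11]. The latter authors place the adjacency matrices side by side and take leading singular vectors, obtaining the *unfolded adjacency spectral embedding* (UASE). Their main theorems are a two-to-infinity norm bound and a central limit theorem. Both require degrees $\lambda\gg\sqrt n\log^c n$, and the bound does not decrease with the number of layers $k$. The method has since been applied to dynamic networks [9] and point processes [6].

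For sparser data it is known that the diagonal of the Gram matrix causes a bias and should be deleted or corrected [5, 8, 13, 23]. The closest work to ours is that of Xie [21], who proves a uniform bound and a central limit theorem for a bias-corrected embedding of undirected layers. His standing assumptions are that every layer has full rank and that $k\lambda^2\gg\log^2n$.

We obtain three improvements, stated here in terms of $s=k\lambda^2/(1+\lambda)$.

First, the uniform error is $O(\sqrt{\log n/s})$ once $s\ge C\log n$, and no estimator has a better rate over the model. This is smaller than the bound of [21] whenever $\lambda=o(\log n)$.

Second, asymptotic normality needs no logarithm: for a suitable embedding, $s$ may diverge arbitrarily slowly. Thus any diverging number of bounded-degree layers suffices.

Third, we determine the behaviour of the UASE itself. Its uniform error is $O(\sqrt{\log n/(k\lambda)}+1/\lambda)$, and the second term is in general present. Its limiting Gaussian is centred when $k=o(\lambda)$ and has an explicit shift when $k\asymp\lambda$.

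The proofs use the leave-one-out method [1, 5] and the Grothendieck argument of Guédon and Vershynin [10]. The main additional ingredients are a row bound that tolerates columns of unusually high degree (Proposition 7) and a bound without logarithms that holds uniformly over initial estimates (Proposition 9).

Section 2 gives the model and the main theorems. Section 3 contains lower bounds, Section 4 compares our results with earlier ones, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 The model and its embeddings

**Definition 1** (Multilayer random dot product graph). Let $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{N\times d}$ have rows $x_i^\top$ and $y_l^\top$ with $x_i^\top y_l\in[0,1]$. Let $\rho\in(0,1]$ and $P=\rho XY^\top$. The unfolding $A=[A^{(1)}|\cdots|A^{(k)}]\in\{0,1\}^{n\times N}$ has independent entries $A_{il}\sim\mathrm{Bern}(P_{il})$, subject to the following rules.

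- A *bipartite* layer has no constraints.
- A *directed* layer has its columns indexed by the nodes, and its diagonal is zero.
- An *undirected* layer is like a directed one, but its blocks of $A$ and $P$ are symmetric.

We call the forced diagonal entries *structural zeros*, and the underlying independent Bernoulli variables *edge variables*. This is the model of [11] conditional on the latent positions. In the notation of that paper, $x_i=\xi_i$, and $y_l=\epsilon_r\Lambda_r\upsilon^{(r)}_j$ when $l$ is column $j$ of layer $r$. Errors on the scale of [11] are ours multiplied by $\rho^{1/2}$.

Let $D$ be the diagonal matrix of the row sums $D_i$ of $A$, and let $G=AA^\top-D$.

**Definition 2** (Unfolded and adjusted embeddings). If $U_A\Sigma_AV_A^\top$ is the rank-$d$ truncated singular value decomposition of $A$, the left and right UASEs are $X_A=U_A\Sigma_A^{1/2}$ and $Y_A=V_A\Sigma_A^{1/2}$.

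A *pilot* is a matrix $W\in\mathbb R^{n\times d}$ of orthonormal eigenvectors for the $d$ largest eigenvalues of one of the following matrices $Q$:

- *plain*: $Q=AA^\top$;
- *hollow*: $Q=G$;
- *capped*: $Q$ is the Frobenius projection of $G$ onto the convex set $\{Z\succeq0:\max_iZ_{ii}\le\tau\}$.

The *adjusted embedding* is $GW$.

For the hollow pilot, $GW$ is the usual diagonal-deleted embedding up to column scaling. For the plain pilot,
$$GW=(X_A-DX_A\Sigma_A^{-2})\,\Sigma_A^{3/2}.$$
Up to column scaling, the adjustment then just multiplies entry $(i,a)$ of the UASE by $1-D_i/\sigma_a(A)^2$.

### 2.1 Asymptotics and sparsity

The dimension $d$ is fixed. Put $\Delta_X=X^\top X/n$, $\Delta_Y=Y^\top Y/N$ and $\bar y=N^{-1}\sum_ly_l$. We assume throughout that, for a constant $K\ge1$,
$$\|x_i\|,\|y_l\|\le K,\qquad \Delta_X,\Delta_Y\succeq K^{-1}I,\qquad n/K\le N\le n^K. \tag{1}$$
For fixed $k$, the assumptions of [11] imply (1) with probability tending to one. For growing $k$, condition (1) asks that the layers be non-degenerate on average. Each of them may have rank one.

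The relevant scales are
$$\lambda=n\rho,\qquad m=N\rho,\qquad\theta=m\lambda,\qquad s=\frac{\theta}{1+\lambda},\qquad \eta=\sqrt{\frac{\log n}{s}}+\frac1n .$$
When every layer has $n$ columns, $m=k\lambda$. The cap $\tau$ is any deterministic number in $[\theta/n,K\theta/n]$, so the capped pilot requires $\rho$ up to a constant factor. The other pilots need only $d$.

A bound $Z\lesssim f$ holds *with high probability* if, for every $\alpha>0$ and all large $n$, we have $\mathbb P(Z\le Cf)\ge1-n^{-\alpha}$ with $C=C(\alpha,d,K)$. We write $d_{\rm BL}$ for the bounded Lipschitz distance between laws. The notation $Z_n\approx\mathcal N_n$ means that $d_{\rm BL}(Z_n,\mathcal N_n)\to0$.

### 2.2 Theoretical results

Latent positions are identifiable only up to a linear map, which we specify explicitly. Let
$$T=\frac\theta n\Delta_YX^\top W,$$
and let $\tilde x_i^\top$ be the rows of $GWT^{-1}$. For the UASE, take $W=U_A$ and $L=\rho^{-1/2}T\Sigma_A^{-3/2}$, and let $\hat x_i^\top$ and $\hat y_l^\top$ be the rows of $\rho^{-1/2}X_AL^{-1}$ and $\rho^{-1/2}Y_AL^\top$. The two alignments are dual to each other, as in [11]. We set these vectors to zero if $T$ is singular or the $d$th eigengap of $Q$ vanishes.

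**Theorem 1** (Two-to-infinity norm bounds). *For every $\alpha>0$ there is $C=C(\alpha,d,K)$ such that, if $n\ge C$ and $s\ge C\log n$, the following hold with probability at least $1-n^{-\alpha}$.*

*(i) For the hollow and capped pilots, and for the plain pilot if $\lambda\ge C$,*
$$\max_i\|\tilde x_i-x_i\|\le C\eta .$$

*(ii) If $\lambda\ge C$, the UASE satisfies*
$$\max_i\|\hat x_i-x_i\|\le C\Big(\sqrt{\frac{\log n}{m}}+\frac1\lambda\Big).$$
*If also $\lambda\ge\log n$, then $\max_l\|\hat y_l-y_l\|\le C\sqrt{\log n/\lambda}$.*

*(iii) There is a randomised polynomial-time estimator $\widehat X$ with*
$$\inf_{S\in\mathbb R^{d\times d}}\|\widehat XS-X\|_{2\to\infty}\le C\sqrt{\log n/s}.$$

The term $1/n$ in $\eta$ comes from the missing diagonals. It matters only when $s\gg n^2\log n$, and part (iii) removes it.

To describe the limiting distributions, put $v(x,y)=x^\top y\,(1-\rho x^\top y)$ and
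$$\Gamma(y)=\Delta_X^{-1}\Big[\frac1n\sum_jv(x_j,y)x_jx_j^\top\Big]\Delta_X^{-1},$$
$$\Omega(x)=\Delta_Y^{-1}\Big[\frac1N\sum_lv(x,y_l)\frac{\lambda y_ly_l^\top+\Gamma(y_l)}{1+\lambda}\Big]\Delta_Y^{-1},\qquad b(x)=(x^\top\bar y)\,\Delta_Y^{-1}\Delta_X^{-1}x .$$

**Theorem 2** (Central limit theorems). *Let $n\to\infty$ with $s\to\infty$ and $s=o(n^2)$. Let $C=C(d,K)$ be sufficiently large.*

*(i) For the capped pilot, with no further condition,*
$$\frac1n\sum_{i=1}^nd_{\rm BL}\Big(\sqrt s\,(\tilde x_i-x_i),\ \mathcal N(0,\Omega(x_i))\Big)\to0 .$$

*(ii) Suppose $s\ge C\log n$. For the hollow pilot, and for the plain pilot if $\lambda\to\infty$, every sequence of indices $i$ satisfies*
$$\sqrt s\,(\tilde x_i-x_i)\approx\mathcal N(0,\Omega(x_i)).$$

*(iii) Suppose $s\ge C\log n$ and $\lambda\to\infty$. With $\tilde x_i$ computed from the plain pilot, all sequences of indices $i$ and $l$ satisfy*
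$$\hat x_i=\tilde x_i+\lambda^{-1}\big(b(x_i)+o_P(1)\big),\qquad \sqrt\lambda\,(\hat y_l-y_l)\approx\mathcal N(0,\Gamma(y_l)).$$

The condition $s=o(n^2)$ follows from the assumptions $k=o(n)$ and $N\asymp kn$ made in [11].

Suppose the latent positions are random, satisfy (1) with probability tending to one, and make the nodes exchangeable, as under independent sampling. The summands in (i), computed conditionally on the positions, then have equal expectations. Hence (i) gives a central limit theorem for each fixed node.

When $\lambda\to\infty$, the contribution of $\Gamma$ to $\Omega$ vanishes and we recover the covariance of [11], up to normalisation. For bounded $\lambda$, it accounts for the uncertainty in the column positions. Second-order terms of this type also appear in [21, 23].

Since $s/m\to1$ when $\lambda\to\infty$, parts (ii) and (iii) give the following.

**Corollary 3.** *Under the conditions of Theorem 2(iii), suppose $m/\lambda^2\to\gamma\in[0,\infty)$. Then*
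$$\sqrt m\,(\hat x_i-x_i)\approx\mathcal N\big(\sqrt\gamma\,b(x_i),\,\Omega(x_i)\big).$$

For layers with $n$ columns, $m/\lambda^2=k/(n\rho)$.

## 3 Lower bounds

We first show that neither the rate in Theorem 1 nor the condition $s\to\infty$ in Theorem 2 can be improved over the model.

**Theorem 4** (Minimax lower bounds). *Let $d\ge2$ and let $K$ be large in terms of $d$. For given $n,N,\rho$, consider the models with bipartite layers that satisfy (1).*

*(i) There is $c>0$ such that, for large $n$ and every estimator $\widehat X\in\mathbb R^{n\times d}$, one of these models has*
$$\mathbb P\Big(\inf_S\|\widehat XS-X\|_{2\to\infty}\ge c\min\big\{1,\sqrt{\log n/s}\big\}\Big)\ge\tfrac12 .$$

*(ii) If $s=O(1)$, no estimator has $\inf_Sn^{-1}\sum_i\min\{1,\|(\widehat XS-X)_i\|\}\to0$ in probability uniformly over these models.*

*Proof.* Take $x_i=(1,t_i)$ with $t_i\in[-1,1]^{d-1}$. Take $y_l=(\frac12,\frac{\omega_l}{4(d-1)})$ with $\omega_l$ independent and uniform on $\{\pm1\}^{d-1}$. Then $x_i^\top y_l\in[\frac14,\frac34]$, and $Y$ satisfies (1) with probability tending to one. After averaging over $Y$, the columns of $A$ are independent.

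Change the first coordinate of one $t_i$ by $\delta$. The law of the other entries of column $l$ is unchanged. Given those entries, the success probability of $A_{il}$ lies in $[\rho/4,3\rho/4]$ and changes by $O(\rho|\delta\bar\omega|)$, where $\bar\omega$ is the posterior mean of the first coordinate of $\omega_l$.

Suppose $\lambda\le\frac12$. The other entries are all zero with probability at least $1-\lambda$, whatever $\omega_l$ is, and in that event $|\bar\omega|\le2\lambda$. Thus $\mathbb E\bar\omega^2\lesssim\min\{1,\lambda\}$ for every $\lambda$. By the chain rule, the Kullback–Leibler divergence between the two laws of $A$ satisfies
$$\mathrm{KL}\lesssim N\rho\,\delta^2\min\{1,\lambda\}\lesssim s\delta^2. \tag{2}$$

(i) Start with $t_i=0$ for $i\le n/2$, and let the other $t_i$ cycle through the standard basis. For $2\le j\le n/2$, obtain $X^{(j)}$ by setting $t_j=\delta e_1$, where $\delta=c_1\min\{1,\sqrt{\log n/s}\}$. All these matrices satisfy (1).

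For small $c_2$, the events $\{\inf_S\|\widehat XS-X^{(j)}\|_{2\to\infty}<c_2\delta\}$ are disjoint. Indeed, let $S$ and $S'$ be witnesses for $j\ne j'$. The singular values of $\widehat XS$ and $\widehat XS'$ are of order $\sqrt n$, so $\|S'^{-1}S\|\lesssim1$. This gives the contradiction
$$(1-2c_2)\delta\le\|(\widehat X_j-\widehat X_1)S\|\lesssim\|(\widehat X_j-\widehat X_1)S'\|\le2c_2\delta .$$
For small $c_1$, Fano's inequality and (2) show that one of these events has probability at most $\frac14$ under its own hypothesis. For some $Y$ satisfying (1), its conditional probability is therefore at most $\frac12$.

(ii) Draw the $t_i$ independently and uniformly from $\{\pm1\}^{d-1}$, so that (1) holds with probability tending to one. Let $\zeta\in\{\pm1\}^n$ list their first coordinates. By (2), the Bayes error for $\zeta_i$, given $A$ and all other coordinates of $X$, is bounded away from zero. The chain rule for entropy gives $H(\zeta\mid A)\gtrsim n$.

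By Sauer's lemma there are at most $(n+1)^d$ vectors of the form $\operatorname{sign}(\widehat Xu)$. Consistency would place $\zeta$ within Hamming distance $o(n)$ of one of them with probability tending to one. This would force $H(\zeta\mid A)=o(n)$. ∎

Next, no choice of linear alignment removes the term $1/\lambda$ in Theorem 1(ii). Define
$$\beta=n^{-1/2}\min_S\|\operatorname{diag}(X\bar y)X-XS\|_F .$$

**Proposition 5.** *If $s\ge C\log n$ and $\lambda\ge C$, with $C$ as in Theorem 1, then with probability at least $1-n^{-\alpha}$,*
$$\inf_S\|X_AS-X\|_{2\to\infty}\ge c\beta/\lambda-C\eta,\qquad c=c(d,K)>0.$$

For a block model with $d$ communities, $\beta=0$. If instead the $x_i$ are sampled independently from a fixed density, $\beta$ stays bounded away from zero. This is because $\|\bar y\|\gtrsim\operatorname{tr}(\Delta_X\Delta_Y)\gtrsim1$ and $x\mapsto(x^\top\bar y)x$ is not linear. For such positions and large constant $\lambda$, the UASE is inconsistent even when $s\gg\log n$, while its rescaled version is consistent.

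## 4 Comparison with existing results

The table takes $N=kn$ and measures uniform error on the scale of the $x_i$.

| Result | Condition for uniform bound | Uniform error | Signal needed for normality |
|---|---|---|---|
| UASE [11], fixed $k$ | $\lambda\gg\sqrt n\log^cn$ | $\sqrt{\log n/(\rho\lambda)}$ | $\lambda\gg\sqrt n\log^cn$ |
| Xie [21] | $k\lambda^2\gg\log^2n$ | $\frac{\log n}{\sqrt k\lambda}+\sqrt{\frac{\log n}{k\lambda}}$ | at least $k\lambda^2\gg\log^2n$ |
| Theorems 1 and 2 | $s\ge C\log n$ | $\frac{\sqrt{\log n}}{\sqrt k\lambda}+\sqrt{\frac{\log n}{k\lambda}}$ | $s\to\infty$ |

For independent entries, the general row-wise theories of [5, 23] also carry additional logarithmic factors. In bipartite block models, the scale $nN\rho^2\asymp\log n$ is already known for exact recovery [16], including by an entrywise analysis of the hollow eigenvectors [4]. Non-backtracking methods achieve weak recovery when $nN\rho^2$ is a large constant [18]. Our contribution at these scales is the minimax rate for general latent positions and the Gaussian limit, with undirected layers allowed.

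Theorem 4 uses bipartite layers. If all layers are undirected and $\lambda\to0$, estimation can be possible below $k\lambda^2\asymp1$, although there is evidence that it is then computationally hard [14]. See [2] for the Gaussian analogue.

## 5 Conclusion

Uniformly consistent estimation over the MRDPG is possible exactly when $s/\log n\to\infty$, while consistent and asymptotically Gaussian estimation of a typical node begins at $s\to\infty$. For degrees above a constant and $s\ge C\log n$, the UASE attains the optimal rate apart from a bias, which a degree rescaling reduces to $O(1/n)$. We have not addressed growing dimension or efficiency of the limiting covariance. For deterministic positions with $s=o(\log n)$, our limit theorem covers all but $o(n)$ nodes, and we leave open whether it holds at every node.

## Appendix

We begin with notation and three elementary facts, then bound the noise in $G$, and finally study the pilots.

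Write $E=A-\mathbb EA$, and let $c_l$ be the $l$th column sum of $A$. For a matrix $F$, let $F_i$ be its $i$th row, $|F|_1=\sum_{ij}|F_{ij}|$, and $\mathcal H(F)$ the matrix with its diagonal deleted. Set
$$\sigma=\theta/\sqrt s=\sqrt{\theta(1+\lambda)},\qquad M=PP^\top=\tfrac\theta nX\Delta_YX^\top,\qquad U=X(X^\top X)^{-1/2},$$
$$\Pi=WW^\top,\qquad\Pi_\perp=I-UU^\top,\qquad R=\Pi_\perp W,\qquad\mu=\|W\|_{2\to\infty},$$
and let $\Theta$ be the diagonal matrix with $QW=W\Theta$.

Then $MW=XT$ and $\|U\|_{2\to\infty}\lesssim n^{-1/2}$. The entries of $M$ lie in $[0,\theta/n]$, and its non-zero eigenvalues lie in $[\theta/K^2,\theta]$. Also $s\le\min\{m,\theta\}$ and $\lambda\lesssim m$. Since $N\le n^K$, we may take union bounds over rows and columns.

At most $N/n$ layers have structural zeros, so the off-diagonal entries of $M-\mathbb EG$ lie in $[0,2\theta/n^2]$. Hence
$$\max_i\sum_j|(M-\mathbb EG)_{ij}|\le3\theta/n. \tag{3}$$

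Let $c$ be a sum of independent Bernoulli variables with mean at most $\lambda$. Expanding the falling factorial gives $\mathbb E[(c)_qe^{uc}]\le(\lambda e^u)^q\exp(\lambda(e^u-1))$ for $u\ge0$. So for $0\le u\le1/(1+\lambda)$ and $1\le q\le4$,
$$\mathbb Ee^{uc}\lesssim1,\qquad\mathbb E[c(c-1)e^{uc}]\lesssim\lambda^2,\qquad\mathbb E[c^qe^{uc}]\lesssim\lambda(1+\lambda)^{q-1}. \tag{4}$$

We handle symmetry by the standard device of decoupling with a random partition. Colour the nodes, and the columns of bipartite layers, independently and uniformly with $1,2,3$. Give every other column the colour of its node. For $F\in\{A,E\}$, let $F_{[a]}$ keep the entries with row colour $a$ and column colour $3$, and set the rest to zero. A product $F_{il}F_{jl}$ with $i\neq j$ and no structural zero involves three independently coloured objects. Therefore
$$\mathcal H(FF^\top)=27\,\mathbb E_{\rm col}\big[F_{[1]}F_{[2]}^\top\big]. \tag{5}$$
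For a fixed colouring, all entries of $F_{[1]}$ and $F_{[2]}$ are independent.

**Proposition 6.** *If $s\ge\log n$, then $\|G-M\|\lesssim\theta\eta$ with high probability.*

*Proof.* Fix a colouring, let $p,q$ be the $l$th columns of $A_{[1]},A_{[2]}$, and put $Z_l=pq^\top+qp^\top$. The supports of $p$ and $q$ are disjoint, so
$$Z_l^2=|q|_1pp^\top+|p|_1qq^\top,\qquad\|Z_l\|\le|p|_1+|q|_1 .$$
Let $|u|\le1/(1+\lambda)$. By (4), the row sums of $\mathbb E[pp^\top e^{|u||p|_1}]$ are $O(\rho(1+\lambda))$, and $\mathbb E[|q|_1e^{|u||q|_1}]\lesssim\lambda$. Using $\log S\preceq S-I$, we get
$$\log\mathbb Ee^{uZ_l}-u\mathbb EZ_l\preceq\tfrac{u^2}2\mathbb E\big[e^{|u|\|Z_l\|}Z_l^2\big]\preceq Cu^2\rho\lambda(1+\lambda)I .$$
For fixed symmetric $H$ and random symmetric $Z$, one has $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ [19]. Iterating this gives
$$\mathbb E\operatorname{tr}\exp\Big(u\sum_l(Z_l-\mathbb EZ_l)\Big)\le n\,e^{Cu^2\sigma^2}.$$
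By (5) and convexity of $\operatorname{tr}\exp$, the same bound holds with the sum replaced by $\frac2{27}(G-\mathbb EG)$. The values $u=\pm\sqrt{\log n}/\sigma$ are admissible because $s\ge\log n$. Markov's inequality gives $\|G-\mathbb EG\|\lesssim\sigma\sqrt{\log n}$, and (3) completes the proof. ∎

Let $\mathcal F_i$ be generated by the edge variables that do not occur in row $i$, together with any auxiliary independent randomness. Let $\mathcal L_i$ be the set of columns with no structural zero in row $i$. For any $w\in\mathbb R^n$,
$$(G-\mathbb EG)_iw=\sum_{l\in\mathcal L_i}E_{il}z_l+\sum_{j\ne i}h_jw_j,\qquad z_l=\sum_{j\ne i}A_{jl}w_j,\quad h_j=\sum_{l\in\mathcal L_i}P_{il}E_{jl}. \tag{6}$$
If $w$ is $\mathcal F_i$-measurable, then so is $z_l$ for every $l\in\mathcal L_i$, including in undirected layers.

**Proposition 7.** *Let $s\ge\log n$, and let $w$ be $\mathcal F_i$-measurable with $\|w\|_\infty\le1$. Then $|(G-M)_iw|\lesssim\theta\eta$ with high probability.*

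*Proof.* Since $m\ge\log n$, Bernstein's inequality gives $\max_j|h_j|\lesssim\rho\sqrt{m\log n}$. Hence $\sum_j|h_j|\lesssim\sigma\sqrt{\log n}$.

For the first sum in (6), put $\phi(t)=e^t-1-t$. Conditioning on $\mathcal F_i$ and using $|z_l|\le c_l$ gives
$$\mathbb E\exp\Big(u\sum_{l\in\mathcal L_i}E_{il}z_l\Big)\le\mathbb E\prod_l\big(1+\rho\phi(|u|c_l)\big).$$
Finner's inequality [7] states that $\mathbb E\prod f_l\le\prod(\mathbb Ef_l^2)^{1/2}$ when the $f_l$ are functions of independent variables, each of which enters at most two of them. This applies here, since an edge variable occurs in at most two columns. Moreover $(1+\rho\phi(t))^2\le1+\rho\phi(2t)$ for $t\ge0$. So by (4), for $2|u|\le1/(1+\lambda)$, the expectation is at most
$$\prod_l\big(1+2\rho u^2\,\mathbb E[c_l^2e^{2|u|c_l}]\big)^{1/2}\le e^{Cu^2\sigma^2}.$$
Take $u=\pm\sqrt{\log n}/(2\sigma)$, and apply Markov's inequality and (3). ∎

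**Proposition 8.** *Let $s\ge\log n$. Put $\kappa=1$ if $\theta\ge\sqrt n$, and $\kappa=\log n$ otherwise. Let $B^{(i)}$ be the part of $G$ formed by the products that contain an edge variable of row $i$. With high probability, for all $i$ and $l$:*

*(i) $|D_i-m\,x_i^\top\bar y|\lesssim m\eta$, $\ c_l\lesssim\lambda+\log n$, and $\sum_jG_{ij}\lesssim\theta$;*

*(ii) $|B^{(i)}|_1\lesssim\kappa\theta$;*

*(iii) $\|(G-M)_i\|\lesssim\kappa^{-1/2}\theta\eta$.*

*Proof.* (i) Apply Bernstein's inequality, and Proposition 7 with $w=\mathbf 1$.

(ii) We have $|B^{(i)}|_1\le2\sum_jG_{ij}+Z$, where $Z=\sum c_l(c_l-1)$ runs over the columns belonging to node $i$ in undirected layers. There are at most $N/n$ such columns, and they are independent. If $\lambda\ge\log n$, part (i) gives $Z\lesssim N\lambda^2/n=\theta$.

If $\lambda<\log n$, then with high probability all $c_l\le c_*=C\log n$. Put $V_l=c_l(c_l-1)\mathbf 1\{c_l\le c_*\}$ and $t=1/(c_*(1+\lambda))$. Then $tV_l\le c_l/(1+\lambda)$, so (4) gives
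$$\mathbb Ee^{tV_l}\le1+t\,\mathbb E[V_le^{tV_l}]\le1+Ct\lambda^2 .$$
Thus $Z\lesssim\theta+(1+\lambda)\log^2n$ with high probability. This is $O(\theta)$ if $\theta\ge\sqrt n$. It is always $O(\theta\log n)$, because $\theta\ge(1+\lambda)\log n$.

(iii) If $\theta\ge\sqrt n$, use Proposition 6. Otherwise each $G_{ij}$ is a sum of independent Bernoulli variables with mean at most $n^{-1/2}$, so $\mathbb P(G_{ij}\ge q)\le n^{-q/2}$ for integers $q\ge1$. The entries of $G$ are therefore bounded with high probability, and (i) gives $\|G_i\|^2\lesssim\theta$. Finally, $\|M_i\|^2\le\theta^2/n\le\theta$ and $\theta\le\theta^2\eta^2/\log n$. ∎

The next bound replaces spectral concentration when $s$ is smaller than $\log n$. For $\varepsilon\in(0,1]$, let
$$\mathcal W_\varepsilon=\{w\in\mathbb R^n:\|w\|_\infty\le1,\ \|w\|_2\le\varepsilon\sqrt n\}.$$

**Proposition 9.** *If $s\ge1$, then*
$$\mathbb E\sup_{w\in\mathcal W_\varepsilon}\|(G-M)w\|_1\lesssim n\sigma\big(\sqrt\varepsilon+s^{-1/2}\big)+\theta .$$

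*Proof.* By (3), $M-\mathbb EG$ contributes at most $3\theta$. Write
$$G-\mathbb EG=\mathcal H(EE^\top)+\mathcal H\big(E(\mathbb EA)^\top+(\mathbb EA)E^\top\big).$$
Since $\mathbb E\|E(\mathbb EA)^\top\|_F^2\le n^2N\rho^3\le\sigma^2$, the second term contributes $O(\varepsilon n\sigma)$.

Let $\Psi=\mathbb E\sup_w\|\mathcal H(EE^\top)w\|_1$, with all suprema over $\mathcal W_\varepsilon$. Fix a colouring and condition on $E_{[2]}$. The rows of $E_{[1]}$ are independent, so symmetrisation and the contraction principle for the map $t\mapsto|t|$ [12] give
$$\mathbb E\sup_w\|E_{[1]}E_{[2]}^\top w\|_1\le n\sqrt\rho\;\mathbb E\sup_w\|E_{[2]}^\top w\|_2+2\,\mathbb E\sup_w\xi^\top E_{[1]}E_{[2]}^\top w .$$
Here $\xi$ is a vector of independent random signs. As $\mathbb E\|E_{[2]}E_{[1]}^\top\xi\|_2^2\le n^2N\rho^2=n\theta$, the last term is at most $2\varepsilon n\sqrt\theta$.

The set $\mathcal W_\varepsilon$ is closed under setting coordinates to zero, so $\sup_w\|E_{[2]}^\top w\|_2\le\sup_w\|E^\top w\|_2$. For $w\in\mathcal W_\varepsilon$,
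$$\|E^\top w\|_2^2=w^\top\mathcal H(EE^\top)w+\sum_jw_j^2\|E_j\|^2\le\|\mathcal H(EE^\top)w\|_1+\varepsilon\sqrt n\Big(\sum_j\|E_j\|^4\Big)^{1/2}.$$
Since $m\ge1$, we have $\mathbb E\|E_j\|^4\lesssim m^2$. Together with (5), these bounds yield
$$\Psi\lesssim n\sqrt\rho\,(\Psi+\varepsilon nm)^{1/2}+\varepsilon n\sqrt\theta .$$
Solving gives $\Psi\lesssim n\lambda+n\sqrt{\varepsilon\theta}$. The result follows from $\lambda\le\sigma/\sqrt s$ and $\sqrt\theta\le\sigma$. ∎

We now turn to the pilots. Call $A$ *regular* if $\|Q-M\|\le\theta/(4K^2)$. Primes denote quantities computed from a second matrix $A'$.

**Proposition 10.** *(i) If $A$ is regular, all singular values of $\Theta$, $U^\top W$, $X^\top W$ and $T$ are of order $\theta$, $1$, $\sqrt n$ and $\theta/\sqrt n$ respectively, and $\|R\|\lesssim\|Q-M\|/\theta$. For the capped pilot, also $\mu\lesssim n^{-1/2}$.*

*(ii) For the capped pilot, $\|Q-M\|_F^2\lesssim\frac\theta n\sup_{w\in\mathcal W_1}\|(G-M)w\|_1$.*

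*(iii) Let $F=AA^\top$ for the plain pilot and $F=G$ otherwise. Suppose $A$ and $A'$ are regular and $F-F'=B-B'$, where $B$ and $B'$ have non-negative entries and row sums $O(\theta)$. Then, for some orthogonal $O$,*
$$\|W-W'O\|_F^2\lesssim\mu^2\big(|B|_1+|B'|_1\big)/\theta .$$

*Proof.* (i) By Weyl's inequality, the $d$th eigenvalue of $Q$ is at least $3\theta/(4K^2)$, and the next is at most $\theta/(4K^2)$. The identity $R\Theta=\Pi_\perp(Q-M)W$ gives the bound on $R$, and in particular $\|R\|\le\frac13$. The singular value claims follow from this and (1). For the capped pilot $Q\succeq W\Theta W^\top$, so $\theta\|W_i\|^2\lesssim Q_{ii}\le\tau$.

(ii) The matrix $M$ lies in the convex set onto which we project, so $\|Q-M\|_F^2\le\langle G-M,Q-M\rangle$. Grothendieck's inequality (see [10]) states that $|\langle H,Z\rangle|\le2\tau\sup_{\|w\|_\infty\le1}\|Hw\|_1$ for every $H$ and every $Z\succeq0$ with diagonal at most $\tau$. Apply it with $Z=Q$ and $Z=M$.

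(iii) It suffices to bound $\|\Pi-\Pi'\|_F$. For the plain and hollow pilots, the Davis–Kahan theorem gives
$$\|\Pi-\Pi'\|_F\lesssim\|(Q-Q')W\|_F/\theta \tag{7}$$
whenever $A$ and $A'$ are regular. Now $\|BW\|_F^2\le\mu^2\sum_j(B\mathbf 1)_j^2\lesssim\mu^2\theta|B|_1$, and likewise for $B'$.

For the capped pilot, projection onto a convex set satisfies
$$\|Q-Q'\|_F^2\le\langle G-G',Q-Q'\rangle\le2\tau|G-G'|_1 .$$
Apply Davis–Kahan and use $\mu^2\ge1/n$. ∎

**Proposition 11.** *Under the hypotheses of Theorem 1(i), with probability at least $1-n^{-\alpha}$, the matrix $A$ is regular and*
$$\mu\lesssim n^{-1/2},\qquad\|(G-M)W\|_{2\to\infty}\lesssim\theta\eta/\sqrt n .$$

*Proof.* The constants in Propositions 6–10 do not depend on the constant $C$ of Theorem 1. We may therefore take $\eta$, and for the plain pilot $1/\lambda$, as small as needed. Regularity follows from Proposition 6, the bound $\|D\|\lesssim m=\theta/\lambda$, and Proposition 10(ii), in which the supremum is at most $n\|G-M\|$.

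Fix $i$, and form $A'$ by independently resampling the edge variables of row $i$. Then $A'$ has the law of $A$, and $W'$ is $\mathcal F_i$-measurable. Propositions 8 and 10(iii) give, with high probability,
$$\|W-W'O\|_F\lesssim\sqrt\kappa\,\mu . \tag{8}$$
For the plain pilot, the diagonal adds at most $2D_i\lesssim\theta$ to $|B^{(i)}|_1$, which does not affect this bound.

Let $W'_t$ be obtained by projecting each row of $W'$ onto the ball of radius $t$. By Proposition 7, $\|(G-M)_iW'_t\|\lesssim t\theta\eta$ simultaneously for all $i$ and all powers of two $t\in[n^{-1/2},2]$. Choose $t\in[\mu,2\mu)$. The projection is a contraction, commutes with $O$ and fixes $W$, so (8) also holds with $W'_t$ in place of $W'$. By Proposition 8(iii),
$$\|(G-M)_iW\|\le\|(G-M)_iW'_t\|+\|(G-M)_i\|\,\|W-W'_tO\|_F\lesssim\theta\eta\mu .$$

It remains to bound $\mu$. For the capped pilot this is Proposition 10(i). For the plain pilot,
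$$W\Theta=XT+(G-M)W+DW, \tag{9}$$
so $\mu\lesssim n^{-1/2}+(\eta+1/\lambda)\mu$, and the last term can be absorbed. The hollow pilot satisfies (9) without $DW$, and the same argument applies. ∎

### Proof of Theorem 1

(i) Since $GWT^{-1}-X=(G-M)WT^{-1}$, the claim follows from Propositions 10(i) and 11.

(ii) Here $\Theta=\Sigma_A^2$ and $\rho^{-1/2}X_AL^{-1}=W\Theta T^{-1}$. By (9),
$$\hat x_i^\top=\tilde x_i^\top+D_iW_iT^{-1}. \tag{10}$$
The last term is $O(m/\theta)=O(1/\lambda)$. As $s\ge m/2$ and $1/n\le1/\lambda$, the first bound follows.

For the right embedding, $Y_A=A^\top W\Sigma_A^{-1/2}$ gives
$$\rho^{-1/2}Y_AL^\top=\big[Y+\rho^{-1}(A-P)^\top W(X^\top W)^{-1}\big]J,\qquad J=X^\top W\Theta^{-1}T^\top. \tag{11}$$
We have $T^\top JT^{-\top}=W^\top MW\Theta^{-1}=I-W^\top(G-M+D)W\Theta^{-1}$, and $T$ has bounded condition number. Hence
$$\|J-I\|\lesssim\|W^\top(G-M)W\|/\theta+1/\lambda\lesssim\eta+1/\lambda . \tag{12}$$
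Each column has at most one structural zero, so replacing $A-P$ by $E$ in (11) changes each row by $O(1/n)$.

Let $\lambda\ge\log n$, write $E_{\cdot l}$ for column $l$ of $E$, and form $A'$ by resampling the edge variables of that column. The products in $AA^\top$ that contain these variables have total at most $c_l^2+2\max_j(AA^\top\mathbf 1)_j\lesssim\theta$. By Proposition 10(iii), $\|W-W'O\|_F\lesssim n^{-1/2}$. Also $\|E_{\cdot l}\|^2\le c_l+n\rho^2\lesssim\lambda$.

The matrix $W'$ is independent of $E_{\cdot l}$ and satisfies $\|W'\|_{2\to\infty}\lesssim n^{-1/2}$ with high probability. Bernstein's inequality therefore gives
$$\|E_{\cdot l}^\top W\|\le\|E_{\cdot l}^\top W'\|+\|E_{\cdot l}\|\,\|W-W'O\|_F\lesssim\sqrt{\rho\log n}.$$
Substituting into (11) and using (12) yields $\|\hat y_l-y_l\|\lesssim\sqrt{\log n/\lambda}$.

(iii) Put $\eta_0=\sqrt{\log n/s}$ and use the hollow pilot. If $s\le n^2$, part (i) suffices. Assume $s>n^2$, so that $\kappa=1$ and $\|R\|=o(1)$.

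Colour nodes and columns as before, now with colours $0,1,2,3$. For $a\in\{1,2,3\}$, let $a',a''$ be the other two non-zero colours. Define
$$G^a_{ij}=\sum_{l\text{ of colour }a'}A_{il}A_{jl}$$
when $i$ has colour $0$ or $a$ and $j$ has colour $a''$, and set $G^a_{ij}=0$ otherwise. No diagonal term or structural zero occurs. So, on the rows of colour $0$ or $a$,
$$(\mathbb EG^a)W=XT_a,\qquad T_a=\rho^2\,Y_{(a')}^\top Y_{(a')}\,X_{(a'')}^\top W,$$
where a bracketed subscript sets the rows of all other colours to zero.

By the bounded differences inequality, $Y_{(a')}^\top Y_{(a')}/N$ and $X_{(a'')}^\top X_{(a'')}/n$ are within $o(1)$ of $\Delta_Y/4$ and $\Delta_X/4$ with high probability. The singular values of $T_a$ are thus of order $\theta/\sqrt n$.

The proofs of Propositions 6 and 7 apply to $G^a-\mathbb EG^a$, with their sums restricted to the stated colours. As (3) is no longer needed, they give $\eta_0$ in place of $\eta$. Combining them with (8), as in Proposition 11, gives $\|(G^a-\mathbb EG^a)W\|_{2\to\infty}\lesssim\theta\eta_0/\sqrt n$. Hence $G^aW=(X+Z_a)T_a$ on the rows of colour $0$ or $a$, with $\|Z_a\|_{2\to\infty}\lesssim\eta_0$.

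Let $S_a$ be the least-squares solution of $G^aWS=G^1W$ on the rows of colour $0$. These rows of $X$ have singular values of order $\sqrt n$, so $T_aS_aT_1^{-1}=I+O(\eta_0)$. Take the rows of $\widehat X$ of colour $a$ from $G^aWS_a$, and those of colour $0$ from $G^1W$. Then $\|\widehat XT_1^{-1}-X\|_{2\to\infty}\lesssim\eta_0$. ∎

### Proof of Theorem 2

In every case $A$ is regular and $\mu\lesssim n^{-1/2}$ with probability tending to one. For (ii) and (iii) this is Proposition 11. For (i), Propositions 9 and 10 give these facts and also $\|R\|_F=o_P(1)$.

Since $UU^\top WT^{-1}=\theta^{-1}X\Delta_X^{-1}\Delta_Y^{-1}$, we have
$$\sqrt s\,(\tilde x_i-x_i)^\top=\sigma^{-1}(G-M)_iX\Delta_X^{-1}\Delta_Y^{-1}+\sqrt s\,(G-M)_iRT^{-1}. \tag{13}$$
Note that $s=o(n^2)$ means $\theta/n=o(\sigma)$.

**The leading term.** Apply (6) to the columns of $X$, so that now $z_l=\sum_{j\ne i}A_{jl}x_j$. By (3), replacing $M$ by $\mathbb EG$ costs $o(\sigma)$. The sum $\sum_jh_jx_j$ is linear in at most $nN$ edge variables, with coefficients $O(\rho)$. Its second moment is therefore $O(nN\rho^3)=O(\sigma^2/n)$.

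Conditional on $\mathcal F_i$, the sum $\sum_lE_{il}z_l$ has independent centred terms and covariance
$$V=\rho\sum_{l\in\mathcal L_i}v(x_i,y_l)z_lz_l^\top .$$
The entries within a column are independent, so
$$\mathbb Ez_lz_l^\top=\lambda\Delta_X\big(\lambda y_ly_l^\top+\Gamma(y_l)\big)\Delta_X+O(\rho(1+\lambda)).$$
As $\mathcal L_i$ omits at most $N/n$ columns,
$$\sigma^{-2}\mathbb EV=\Delta_X\Delta_Y\Omega(x_i)\Delta_Y\Delta_X+O(1/n).$$

Each edge variable enters at most two of the $z_l$. By the Hoeffding decomposition, the variance of an entry of $V$ is at most twice the sum of the variances of its terms. With (4), this gives
$$\sigma^{-4}\,\mathbb E\|V-\mathbb EV\|_F^2\lesssim\frac{N\rho^2\lambda(1+\lambda)^3}{\sigma^4}=\frac\rho s,\qquad\sigma^{-3}\sum_l\mathbb E\|E_{il}z_l\|^3\lesssim\frac{N\rho\lambda(1+\lambda)^2}{\sigma^3}=\frac1{\sqrt s}.$$
Apply Lyapunov's theorem conditionally on $\mathcal F_i$, along subsequences on which the bounded matrices $\Delta_X$, $\Delta_Y$ and $\Omega(x_i)$ converge. The leading term of (13) is then $\approx\mathcal N(0,\Omega(x_i))$ for every sequence $i$, and hence uniformly in $i$. The same calculation gives
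$$\mathbb E\|(G-M)U\|_F^2\lesssim\sigma^2. \tag{14}$$

**Part (i).** Choose deterministic $\varepsilon\to0$ slowly enough that $\|R\|_F\le\varepsilon$ with probability tending to one. Let $\mathcal A$ be the event that this holds and $A$ is regular. On $\mathcal A$ we have $\|R\|_{2\to\infty}\lesssim n^{-1/2}$, so the columns of $c\sqrt nR$ lie in $\mathcal W_\varepsilon$ for a small constant $c$. By Proposition 9,
$$\frac1n\sum_i\mathbb E\big[\mathbf 1_{\mathcal A}\sqrt s\,\|(G-M)_iRT^{-1}\|\big]\lesssim\sqrt\varepsilon+s^{-1/2}+\sqrt s/n\to0 .$$
Together with (13), this proves (i).

**Part (ii).** By Davis–Kahan, $\|R\|_F\lesssim\|(Q-M)U\|_F/\theta$. So (14) gives
$$\|R\|_F=O_P(s^{-1/2})\ \text{ (hollow)},\qquad\|R\|_F=O_P(s^{-1/2}+\lambda^{-1})\ \text{ (plain)}. \tag{15}$$

Let $A'$ result from resampling the edge variables of one row or one column. We claim that
$$\mathbb E\|\Pi-\Pi'\|_F^2\lesssim1/(ns). \tag{16}$$
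By the Efron–Stein inequality, the left side is at most $\sum_e\mathbb E\|\Pi-\Pi^e\|_F^2$. Here $e$ runs over the $O(N)$ resampled variables, and a superscript $e$ means that only $e$ is resampled.

Let $c^e$ count the other ones in the at most two columns containing $e$. The variable $e$ changes with probability at most $2\rho$, independently of $c^e$. When it does, $|Q-Q^e|_1\le2c^e$, with an additional $2$ for the plain pilot, where $\lambda\ge1$. Thus $\mathbb E|Q-Q^e|_1^2\lesssim\rho\lambda(1+\lambda)$.

Take $\alpha=K+4$ in Proposition 11. Outside an event of probability $2n^{-\alpha}$, (7) gives $\|\Pi-\Pi^e\|_F\lesssim|Q-Q^e|_1/(\theta\sqrt n)$. The sum is therefore at most a constant times
$$\frac{N\rho\lambda(1+\lambda)}{n\theta^2}+n^{-4}\lesssim\frac1{ns},$$
which proves (16).

Now resample row $i$ and write
$$R=R'(W'^\top W)+\Pi_\perp(\Pi-\Pi')W. \tag{17}$$
We have $\sum_j\operatorname{Var}G_{ij}\le\theta$, so (3) gives $\|(G-M)_i\|=O_P(\sigma)$. By (16), the second term of (17) contributes $o_P(\sigma/\sqrt n)$ to $(G-M)_iR$.

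Let $w$ be a column of $R'$. It is $\mathcal F_i$-measurable, with $\|w\|_2=o_P(1)$ and $\|w\|_\infty=O_P(n^{-1/2})$. By Cauchy–Schwarz, the first sum in (6) has conditional variance at most
$$\rho\sum_{l\in\mathcal L_i}z_l^2\le\rho\|w\|_2^2\max_j(AA^\top\mathbf 1)_j=o_P\big(\rho(\theta+m)\big)=o_P(\sigma^2/n).$$
The second sum is at most $\|h\|_2\|w\|_2$, where $\mathbb E\|h\|_2^2\le nN\rho^3\le\sigma^2/n$. By (3), $(M-\mathbb EG)_iw=O_P(\theta n^{-3/2})$. Altogether,
$$(G-M)_iR=o_P(\sigma/\sqrt n). \tag{18}$$
The remainder in (13) is thus $o_P(1)$, which proves (ii).

**Part (iii), left embedding.** By (10),
$$\hat x_i-\tilde x_i=\frac{D_i}{\theta}\Delta_Y^{-1}\Delta_X^{-1}x_i+D_i\,(R_iT^{-1})^\top .$$
Since $D_i/m=x_i^\top\bar y+o_P(1)$, it suffices to show that $R_i=o_P(n^{-1/2})$. From (9),
$$R_i\Theta=(G-M+D)_iW-U_iU^\top(G-M+D)W .$$
The bound on the leading term, together with (14), (18) and $\|D\|=O_P(m)$, shows that both terms are $O_P((\sigma+m)/\sqrt n)$. As $(\sigma+m)/\theta=s^{-1/2}+\lambda^{-1}\to0$, the claim follows.

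**Part (iii), right embedding.** Here $s\gtrsim\lambda$, so (15) gives $\|R\|_F=O_P(\lambda^{-1/2})$. Changing an edge variable $e$ changes $U^\top GU$ by $O(c^e/n)$. Efron–Stein and (3) therefore give
$$\|U^\top(G-M)U\|=O_P(\sigma/\sqrt n+\theta/n)=O_P(\theta/\lambda).$$
With (14) and Proposition 6, it follows that
$$\|W^\top(G-M)W\|\le\|U^\top(G-M)U\|+2\|(G-M)U\|\|R\|+\|G-M\|\|R\|^2=O_P(\theta/\lambda).$$
By (12), $J=I+O_P(1/\lambda)$.

Next resample column $l$ and use (17). The conditional second moment of $E_{\cdot l}^\top R'$ is at most $\rho\|R'\|_F^2$. By (16), $\|E_{\cdot l}\|\,\|\Pi-\Pi'\|=O_P(\sqrt{\rho/s})$. Hence $E_{\cdot l}^\top R=o_P(\sqrt\rho)$.

Since $W(X^\top W)^{-1}=X\Delta_X^{-1}/n+R(X^\top W)^{-1}$, equation (11) becomes
$$\sqrt\lambda\,(\hat y_l-y_l)=\lambda^{-1/2}\Delta_X^{-1}\sum_jE_{jl}x_j+o_P(1).$$
The summands are independent, centred and bounded by $O(\lambda^{-1/2})$, with total covariance $\Gamma(y_l)+O(1/n)$. Lyapunov's theorem completes the proof. ∎

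### Proof of Proposition 5

Use the plain pilot, and work on the events of Propositions 6, 8 and 11. The columns of $X_AS$ lie in the span of $W$, so
$$\|X_AS-X\|_{2\to\infty}\ge n^{-1/2}\|(I-\Pi)X\|_F\gtrsim\|(I-\Pi)U\|_F=\|R\|_F .$$
Let $D_*=\operatorname{diag}(X\bar y)$, so that $\|D_*\|\le1$ and $\|D-mD_*\|\lesssim m\eta\le\theta\eta$. Applying $\Pi_\perp$ to (9) and writing $W=UU^\top W+R$ gives
$$\big\|R\Theta-m\Pi_\perp D_*R-m\Pi_\perp D_*UU^\top W\big\|_F\lesssim\theta\eta .$$
By Proposition 10(i), $\|\Pi_\perp D_*UU^\top W\|_F\gtrsim\beta$. Therefore $m\beta\lesssim\theta\|R\|_F+\theta\eta$, and dividing by $\theta=m\lambda$ gives the result. ∎
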